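# Asynchronous Elastic Averaging Under Every Schedule: The Exact Noise Floor for Smooth Convex Losses

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Elastic averaging lets a pipeline train several model replicas without stale gradients. Its existing analysis relies on global mixing of the replicas and deteriorates as replicas are added. We prove a comparison inequality that assumes nothing about the order of the updates. Suppose that the loss is convex, bounded below and $L$-smooth, that exchanges are atomic, and that the learning rate $\eta$ and elastic force $\alpha$ satisfy $\eta L+\alpha\le1$. Then, for every schedule and every realization of the noise, the sum of squared gradient norms at the replicas is at most the same sum on a quadratic of curvature $L$, plus an initial term that does not grow with time. This determines the worst-case noise floor of each individual schedule exactly. The inequality also covers local SGD and gossip with arbitrary doubly stochastic matrices. It extends to non-convex losses under a mixing condition governed by the negative curvature, and some such condition is necessary. For convex losses, constant learning rates and unbiased noise, we also bound the loss itself, with a noise term that is sharp within a factor of 8. Finally, take constant $\eta L\le\alpha\le1/2$ and an exchange at every step. If any $D$ consecutive steps use distinct replicas, the convex noise floor is $O(\eta L\sigma^2(1/D+\eta L/\alpha+\sqrt{\alpha\eta L}))$, however long some replicas are delayed. Round-robin on $D$ replicas attains this order.

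**INDEX TERMS** Asynchronous optimization, elastic averaging, pipeline processing, stochastic gradient descent (SGD), worst-case analysis.

## I. INTRODUCTION

Distributed training keeps many gradient computations in progress at once. Their results can be combined in two ways. Gradient-based synchronization applies all of them to one model, which may have changed since they were started. Model-based synchronization gives each computation its own replica and averages the replicas from time to time.

Pipeline parallelism faces the same choice. PipeDream [1] takes the first approach and incurs delayed gradients. Jang, Yoo, and Yook [2] proposed EA-Pipe, which takes the second approach by means of elastic averaging [3]. They observed that their pipeline is a round-robin data-parallel algorithm and proved a convergence bound for that order. They also identified the analysis of asynchronous elastic averaging as an open question.

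Behind this question is a general one: given a synchronization schedule, how much gradient noise does it remove? Most analyses first summarize the schedule by a global mixing rate. That rate is poor for a deep pipeline, and it vanishes if a single replica stalls, even though the other replicas continue to average one another. On a quadratic loss, by contrast, any schedule can be evaluated exactly by a linear recursion.

We show that this calculation gives the exact worst case over all smooth convex losses. Throughout, the *noise floor* is the contribution of gradient noise to the mean squared gradient norm at the points where gradients are evaluated. Our contributions are the following:

- We prove a pathwise comparison with the quadratic, with constant one (Theorem 1). For smooth convex losses and $\eta L+\alpha\le 1$, it applies to elastic averaging with atomic exchanges under every schedule. For non-convex losses it applies under a mixing condition.
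- For convex losses, constant learning rates and unbiased noise, we prove a corresponding bound on the loss (Theorem 2).
- We give lower bounds for each schedule. We also characterize the linear methods for which the comparison holds under arbitrary perturbations (Theorem 3).
- For constant parameters and an exchange at every step, we bound the noise floor explicitly for all schedules with a given degree of concurrency (Theorem 4). When $\eta L\le\alpha\le1/2$, round-robin is the worst such schedule up to a constant.

Section II reviews earlier work. Section III presents the comparison method, and Section IV applies it to pipelines. Section V concludes, and the appendices contain the proofs.

## II. RELATED WORK

### A. ELASTIC AVERAGING AND EA-PIPE

Zhang, Choromanska, and LeCun [3] introduced elastic averaging and studied its round-robin stability on quadratics. Wang and Joshi [4] analyzed the synchronous version on non-convex losses. Jang et al. [2] extended that analysis to the non-symmetric mixing matrix of one round-robin cycle. Their bound contains the factor $(1+\zeta^2)/(1-\zeta^2)$, where $\zeta$ is the norm of this matrix on vectors of mean zero.

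### B. GENERAL SYNCHRONIZATION SCHEDULES

Koloskova et al. [5] treat changing topologies and local updates, and Even et al. [6] treat asynchronous computation on graphs. Both assume a global rate of consensus. Asynchronous SGD on a single model can tolerate arbitrary delays [7], [8], but those results do not concern persistent replicas. Delayed SGD and PipeDream are analyzed in [9] and [10].

Neglia et al. [11] showed that the spectral gap can greatly overstate the effect of the topology. The closest work is that of Vogels, Hendrikx, and Jaggi [12]. They extract an effective number of neighbors from a quadratic model and use it in an upper bound for strongly convex losses with a fixed symmetric gossip matrix.

## III. PROPOSED METHOD

We first describe the schedules and then associate a response matrix with each of them. The main theorems are stated in terms of this matrix.

### A. ASYNCHRONOUS SCHEDULING

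Algorithm 1 is asynchronous elastic averaging with atomic exchanges. Steps are numbered in order of completion. A replica does not change while its own gradient is being computed, so arbitrary computation times simply produce an arbitrary sequence $i_1,i_2,\ldots$.

> **Algorithm 1** Elastic Averaging Under an Arbitrary Schedule
>
> Set the master $\bar x$ and the replicas $x^1,\ldots,x^N$ to $x_0\in\mathbb R^d$.
> **for** $t=1,\ldots,T$ **do**
> &emsp;$x_t\leftarrow x^{i_t}$
> &emsp;Receive $g_t+\xi_t$, where $g_t=\nabla F(x_t)$ and $\xi_t$ is the noise.
> &emsp;$x^{i_t}\leftarrow x_t-\eta_t(g_t+\xi_t)-\alpha_t(x_t-\bar x)$
> &emsp;$\bar x\leftarrow\bar x+\alpha_t(x_t-\bar x)$
> **end for**

Here $\eta_t>0$ and $\alpha_t\ge0$. EA-Pipe is the case in which $i_t$ cycles through the replicas. A synchronization period is obtained by setting some of the $\alpha_t$ to zero.

More generally, a *replica protocol* keeps $n$ registers $X=(X_1,\ldots,X_n)^\top$, all initially equal to $x_0$. At step $t$ it reads $x_t=X_{i_t}$ and performs

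$$X\leftarrow V_t\big(W_tX-\eta_t\,\mathbf e_{i_t}(g_t+\xi_t)\big).\tag{1}$$

Here $V_t$ and $W_t$ are doubly stochastic, and $\mathbf e_i$ is a coordinate vector. Algorithm 1 has $n=N+1$, $V_t=I$, and $(W_t)_{i_ti_t}=1-\alpha_t$. Local SGD and gossip after local steps have $W_t=I$.

*Assumption 1 (Curvature):* $F$ is differentiable and has a finite infimum $F_{\inf}$. For some $L>0$ and $\mu\ge0$, and all $a,b$,

$$-\tfrac\mu2\|a-b\|^2\le F(a)-F(b)-\langle\nabla F(b),a-b\rangle\le\tfrac L2\|a-b\|^2 .$$

The convex case is $\mu=0$. We write $\Delta=F(x_0)-F_{\inf}$ and $g_0=\nabla F(x_0)$.

*Assumption 2 (Noise):* The schedule and all coefficients are fixed in advance. Conditionally on the past, $\xi_t$ has mean zero and $\mathbb E\|\xi_t\|^2\le\sigma^2$.

Assumption 2 is used only for bounds in expectation.

### B. RESPONSE MATRIX

Every replica protocol is a *linear method*. This means that

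$$x_t=x_0-\sum_{1\le s<t}H_{ts}(g_s+\xi_s)$$

for a strictly lower triangular $T\times T$ matrix $H$. Define the *response matrix* and its row deficits by

$$K=I-(I+LH)^{-1},\qquad \kappa_t=1-\sum_{1\le s<t}K_{ts}.$$

Since $(I-K)H=K/L$, the method can be rewritten as

$$x_t=\kappa_tx_0+\sum_{1\le s<t}K_{ts}\Big(x_s-\frac{g_s}L\Big)+\frac{\nu_t}L,\qquad \nu=-K\xi .\tag{2}$$

Consider the quadratic with Hessian $LI$ and gradient $g_0$ at $x_0$. If the method is run on this quadratic with the same noise, (2) shows that its gradient at step $t$ is

$$v_t=\kappa_tg_0+\nu_t .\tag{3}$$

*Definition 1:* A linear method is an *averaging method* with weights $w_t>0$ if, for all $s,t\ge1$,

$$K_{ts}\ge0,\qquad\kappa_t\ge0,\qquad\sum_tw_tK_{ts}\le w_s .$$

For such a method, put

$$M=\sum_tw_t\kappa_t,\qquad S=\sum_{t}\sum_{1\le s<t}w_tK_{ts}^2 .$$

One more quantity is needed for non-convex losses. Set $K_{t0}=\kappa_t$, so that each row becomes a probability distribution on $\{0,\ldots,t-1\}$. For real numbers $z_0,\ldots,z_T$, let $\mathrm{Var}_t(z)$ be their variance under row $t$, and let $r_t=z_t-\sum_{s=0}^{t-1}K_{ts}z_s$. Define $\Gamma$ as the least constant such that

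$$\sum_tw_t\mathrm{Var}_t(z)\le\Gamma\sum_tw_tr_t^2\quad\text{for all }z.\tag{4}$$

It is finite, because $r$ determines $z-z_0$ linearly.

*Lemma 1:* A replica protocol with $\eta_tL\le(W_t)_{i_ti_t}$ for all $t$ is an averaging method with weights $w_t=\eta_t$. Moreover,

$$M\le n/L,\qquad S\le L\sum_t\eta_t^2,\qquad\Gamma\le1+2L\Theta,$$

where $\Theta$ is the least nonnegative number such that

$$\sum_{s<t}\eta_t\Big(H_{ts}-\frac{\eta_s}n\Big)r_tr_s\le\Theta\sum_t\eta_tr_t^2\quad\text{for all }r\in\mathbb R^T.\tag{5}$$

The quantity $\Theta$ measures how long an update takes to spread evenly over the registers, multiplied by the learning rate. Lemma 1 is proved in Appendix B.

### C. CONVERGENCE ANALYSIS

*Theorem 1:* Consider an averaging method under Assumption 1. Suppose that $\mu\Gamma\le L$, which always holds when $\mu=0$. Then, for every sequence $\nu$ in (2), and hence for every noise sequence,

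$$\sum_tw_t\|\nabla F(x_t)\|^2\le\sum_tw_t\|v_t\|^2+M\big(2L\Delta-\|g_0\|^2\big).\tag{6}$$

If Assumption 2 also holds, then

$$\sum_tw_t\,\mathbb E\|\nabla F(x_t)\|^2\le2LM\Delta+\sigma^2S.\tag{7}$$

For $F(x)=\frac L2\|x\|^2$, (6) is an equality. So is (7), if in addition $x_0=0$ and each $\xi_t$ has variance $\sigma^2$.

The proof is in Appendix A. For each fixed method, the worst-case noise contribution is therefore exactly $\sigma^2S$. Inequality (6) is deterministic, so it also holds for correlated noise and for schedules chosen after seeing the noise. Combining Theorem 1 with Lemma 1 gives the following result.

*Corollary 1:* Run Algorithm 1 under Assumptions 1 and 2, with any schedule and with $\eta_tL+\alpha_t\le1$. If $\mu=0$, or more generally if $\mu/L+2\mu\Theta\le1$, then

$$\sum_t\eta_t\,\mathbb E\|\nabla F(x_t)\|^2\le2(N+1)\Delta+\sigma^2S\le2(N+1)\Delta+L\sigma^2\sum_t\eta_t^2 .$$

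In the convex case, no replica has to be active regularly, or at all. The same quantity $S$ also governs the loss.

*Theorem 2:* Consider an averaging method with $w_t\equiv1$ under Assumption 2. Let $F$ be convex with an $(L/2)$-Lipschitz gradient and a minimizer at distance $R$ from $x_0$. Then

$$\sum_t\mathbb E\,[F(x_t)-F_{\inf}]\le\frac{LMR^2}2+\frac{2\sigma^2S}L.\tag{8}$$

The proof is in Appendix C. A protocol in Lemma 1 with a constant learning rate admits the weights $w_t\equiv1$, and then $M\le n/(\eta L)$.

The next theorem describes how far these results could be improved. Its proof is in Appendix D.

*Theorem 3:* In (a) and (b), fix any averaging method with $w_t\equiv1$, and take $d=1$, $R=0$, and independent noise $\xi_t\sim\mathcal N(0,\sigma^2)$.

(a) Some loss allowed in Theorem 2 has $\sum_t\mathbb E[F(x_t)-F_{\inf}]\ge\sigma^2S/(4L)$.

(b) Let $\rho_s^2=\sum_{1\le u<s}K_{su}^2$. Some loss allowed in Theorem 2 satisfies, for every fixed probability vector $p$,

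$$\mathbb E\,F\Big(\sum_tp_tx_t\Big)-F_{\inf}\ge\frac{\sigma^2}{256\pi L}\Big(\sum_{1\le s<t}p_tK_{ts}\rho_s\Big)^2 .$$

(c) Fix any linear method and positive weights. Suppose that (6) holds for all convex losses satisfying Assumption 1, all starting points, and all sequences $\nu$ in (2), including those not of the form $-K\xi$. Then the method is an averaging method.

(d) Let $0<\mu\le L$ and $\eta L\le1$. There is a two-register protocol as in Lemma 1 with $\mu\Theta\le5/2$ for which (6) fails, for a suitable loss satisfying Assumption 1, a suitable noise sequence, and large $T$.

Part (b) shows that averaging the iterates afterwards does not in general remove the effect of the noise. Part (d) shows that the non-convex condition in Corollary 1 cannot be dropped.

### D. COMPARISON TO SIMILAR WORKS

The bounds in [2], [4]–[6] apply uniformly to all schedules with a given mixing rate. The noise term in Theorem 1 is instead attained by each individual schedule. For additive noise, this makes exact the heuristic of [12] that a quadratic predicts the value of a topology. It requires no symmetry, time invariance, connectivity or strong convexity.

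The proofs use several existing ideas. The two-point inequality in Appendix A is of the type used in performance estimation [13]. Summing monotonicity inequalities with doubly substochastic weights goes back to Zames and Falb [14] and Willems and Brockett [15], and was brought to optimization in [16]. Theorem 3(c) adapts the corresponding classical converse. Our main step is to use the method's own response matrix as the weights.

Koloskova et al. [17] analyze correlated noise for a single model through restarted virtual iterates. Theorem 3(b) extends the iterate bias that Glasgow, Yuan, and Ma [18] found for local SGD. The example in Theorem 3(d) is a version of the broken-elasticity example in [19, Sec. 5.3].

## IV. RESULTS FOR PIPELINE SCHEDULES

In this section, Algorithm 1 has constant parameters and an exchange at every step. We write $\varepsilon=\eta L$, assume $0<\varepsilon,\alpha\le1/2$, and use the weights $w_t\equiv1$.

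### A. SCHEDULES WITH A GIVEN CONCURRENCY

A replica cannot be reused while its mini-batch is in the pipeline. Accordingly, call a schedule *$D$-separated* if any $D$ consecutive steps use distinct replicas. This places no upper bound on the time between two uses of a replica.

*Theorem 4:* Let Assumptions 1 and 2 hold.

(a) If $\mu=0$, every $D$-separated schedule satisfies

$$\frac1T\sum_t\mathbb E\|\nabla F(x_t)\|^2\le\frac{2(N+1)\Delta}{\eta T}+\varepsilon\sigma^2\min\Big\{1,\ \frac8D+\frac{2\varepsilon}\alpha+80\sqrt{\alpha\varepsilon}\Big\}.\tag{9}$$

(b) The same bound holds for $D$-separated schedules when $0<\mu\le L/2$, provided that every replica appears in every $B$ consecutive steps and

$$20\,\eta\mu\Big(1+\alpha B+\frac B{N+1}\Big)^2\le\alpha .$$

(c) For round-robin, which has $D=N$, and for $\varepsilon\le\alpha$,

$$\lim_{T\to\infty}\frac ST\ge c\,\varepsilon\Big(\frac1N+\frac\varepsilon\alpha+\sqrt{\alpha\varepsilon}\Big)$$

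with an absolute constant $c>0$. Moreover, if $T\ge N/\varepsilon$, some noiseless convex instance makes the left side of (9) at least $N\Delta/(3\eta T)$.

The proof is in Appendix E.

### B. CONSEQUENCES FOR EA-PIPE

For convex losses, the noise term in (9) decreases with the number of stages. If $\varepsilon\le1/8$, the choice $\alpha=\varepsilon^{1/3}$ makes it $O(\varepsilon\sigma^2(1/N+\varepsilon^{2/3}))$.

By comparison, the factor $1/(1-\zeta^2)$ in [2] is at least $N/5$ for even $N$. To see this, assign $+1$ to the first half of the replicas, $-1$ to the second half, and $0$ to the master. An exchange across a gap $\delta$ lowers the squared norm by $2\alpha(1-\alpha)\delta^2$. The gaps shrink by the factor $1-\alpha$ within each half, so one cycle lowers the squared norm $N$ by at most $1+4$.

Theorem 2 also controls the master. Its value $\bar x_t$ before step $t$ satisfies $\bar x_{t+1}=(1-\alpha)\bar x_t+\alpha x_t$. Convexity then gives

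$$\sum_t[F(\bar x_t)-F_{\inf}]\le\frac\Delta\alpha+\sum_t[F(x_t)-F_{\inf}].$$

### C. COMPARISON WITH DELAYED GRADIENTS

Model PipeDream with vertical sync as $x_t=x_0-\eta\sum_{s\le t-N}(g_s+\xi_s)$, with $N\ge2$. Then $K_{ts}=\varepsilon c_{t-s-N}$ and $\kappa_t=c_{t-1}$. Here $c_j=0$ for $j<0$, $c_0=1$, and $c_j=c_{j-1}-\varepsilon c_{j-N}$ for $j\ge1$.

Suppose that $\varepsilon\le1/(eN)$. Since $(1-1/N)^{-(N-1)}\le e$, the classical non-oscillation induction gives $c_j\ge(1-1/N)c_{j-1}>0$ for $j\geq1$. Hence $c_j\le1$ and $\varepsilon\sum_jc_j\le1$. Delayed SGD is therefore itself an averaging method, with $M\le1/\varepsilon$ and $S\le\varepsilon T$.

Now let $\eta L\le1/e$, and run delayed SGD at the rate $\eta/(N+1)$. On convex losses it has the first term of (9) and a noise term of at most $\eta L\sigma^2/(N+1)$. In the range of Theorem 4(c), EA-Pipe matches this order exactly when $\varepsilon/\alpha+\sqrt{\alpha\varepsilon}=O(1/N)$.

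## V. CONCLUSION AND FUTURE WORK

For smooth convex losses, atomic exchanges and $\eta L+\alpha\le1$, we determined the worst-case noise floor of elastic averaging under every schedule. It equals the noise floor on one quadratic. The same comparison holds for non-convex losses when the schedule mixes quickly enough relative to the negative curvature.

The bounds in expectation assume unbiased gradients of a common loss. Inequality (6) remains valid for heterogeneous data, but we have not estimated its right side in that case. Methods whose response matrices have negative entries, as can happen with momentum, are not covered. The memory cost of the replicas is also left for future work.

## APPENDIX A
## PROOF OF THEOREM 1

For $0\le t\le T$, define

$$y_t=x_t-\frac{g_t}L,\qquad\phi_t=F(x_t)-F_{\inf}-\frac{\|g_t\|^2}{2L}.$$

Assumption 1 gives $\phi_t\ge F(y_t)-F_{\inf}\ge0$. Put $\hat\mu=\mu L/(L+\mu)$.

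*Lemma 2:* For all $s,t$,

$$\phi_s\ge\phi_t+\langle g_t,y_s-y_t\rangle-\frac{\hat\mu}2\|y_s-y_t\|^2 .$$

*Proof:* The function $h=F+\frac\mu2\|\cdot\|^2$ is convex and $(L+\mu)$-smooth. It therefore satisfies the standard inequality [20, Thm. 2.1.5]

$$h(a)\ge h(b)+\langle\nabla h(b),a-b\rangle+\frac{\|\nabla h(a)-\nabla h(b)\|^2}{2(L+\mu)} .$$

Take $a=x_s$ and $b=x_t$. With $p=g_s-g_t$ and $q=y_s-y_t$, we have $a-b=q+p/L$, and hence

$$\begin{aligned}F(x_s)-F(x_t)-\Big\langle g_t,q+\frac pL\Big\rangle&\ge\frac{\|(1+\mu/L)p+\mu q\|^2}{2(L+\mu)}-\frac\mu2\Big\|q+\frac pL\Big\|^2\\&=\frac{\|p\|^2}{2L}-\frac{\hat\mu}2\|q\|^2 .\end{aligned}$$

Finally, use $2\langle g_t,p\rangle+\|p\|^2=\|g_s\|^2-\|g_t\|^2$. □

Equations (2) and (3) give

$$r_t:=y_t-\sum_{s=0}^{t-1}K_{ts}y_s=\frac{v_t-g_t}L .\tag{10}$$

Averaging Lemma 2 over $s$ with the probabilities $K_{ts}$ yields

$$\sum_{s=0}^{t-1}K_{ts}\phi_s-\phi_t\ge-\langle g_t,r_t\rangle-\frac{\hat\mu}2\big(\|r_t\|^2+\mathrm{Var}_t(y)\big),$$

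where the variance is summed over the coordinates.

Multiply by $w_t$ and sum over $t$. Since $\phi_s\ge0$ and $\sum_tw_tK_{ts}\le w_s$ for $s\ge1$, the left side sums to at most $M\phi_0$. Applying (4) to each coordinate, we obtain

$$-\sum_tw_t\langle g_t,r_t\rangle\le M\phi_0+\frac{\hat\mu(1+\Gamma)}2\sum_tw_t\|r_t\|^2 .$$

By (10), $\|g_t\|^2-\|v_t\|^2=-2L\langle g_t,r_t\rangle-L^2\|r_t\|^2$. Therefore

$$\sum_tw_t\big(\|g_t\|^2-\|v_t\|^2\big)\le2LM\phi_0+L\big(\hat\mu(1+\Gamma)-L\big)\sum_tw_t\|r_t\|^2 .$$

The condition $\hat\mu(1+\Gamma)\le L$ is equivalent to $\mu\Gamma\le L$. This proves (6).

Under Assumption 2, the noise terms are orthogonal in expectation, so

$$\mathbb E\|v_t\|^2\le\kappa_t^2\|g_0\|^2+\sigma^2\sum_{1\le s<t}K_{ts}^2 .$$

Since $\kappa_t^2\le\kappa_t$, (7) follows. For $F=\frac L2\|\cdot\|^2$, we have $g_t=v_t$ and $\phi_0=0$, which gives both equality statements. □

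## APPENDIX B
## PROOF OF LEMMA 1

### A. THE AVERAGING PROPERTY

Put $\varepsilon_t=\eta_tL$ and $A_t=V_t(W_t-\varepsilon_t\mathbf e_{i_t}\mathbf e_{i_t}^\top)$. This matrix is entrywise nonnegative. With $z_t=x_t-(g_t+\xi_t)/L$, update (1) becomes

$$X\leftarrow A_tX+\varepsilon_tV_t\mathbf e_{i_t}z_t .\tag{11}$$

Since $A_t\mathbf 1+\varepsilon_tV_t\mathbf e_{i_t}=\mathbf 1$, each register is a convex combination of $x_0$ and the inputs $z_s$. The noise can make these inputs arbitrary, so we may compare coefficients with (2):

$$K_{ts}=\varepsilon_s\,\mathbf e_{i_t}^\top A_{t-1}\cdots A_{s+1}V_s\mathbf e_{i_s},\qquad\kappa_t=\mathbf e_{i_t}^\top A_{t-1}\cdots A_1\mathbf 1 .\tag{12}$$

Both are nonnegative. For every vector $p$, we have $\mathbf 1^\top A_tp=\mathbf 1^\top p-\varepsilon_tp_{i_t}$. Telescoping this identity from $p=V_s\mathbf e_{i_s}$ and from $p=\mathbf 1$ gives

$$K_{ts}\le\varepsilon_s,\qquad\sum_t\varepsilon_tK_{ts}\le\varepsilon_s,\qquad\sum_t\varepsilon_t\kappa_t\le n .$$

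These inequalities prove the averaging property and the bounds on $M$ and $S$.

### B. THE BOUND ON $\Gamma$

Take any real sequence $z$. By translation, we may assume $z_0=0$. Run (11) from $X=0$, once with inputs $z_t$ and once with inputs $z_t^2$. Call the final states $U$ and $Q$. Summing over the registers gives

$$\mathbf 1^\top U=\sum_t\varepsilon_tr_t,\qquad\mathbf 1^\top Q=\sum_t\varepsilon_t\big(z_t^2-(Kz^2)_t\big).$$

Jensen's inequality gives $Q_j\ge U_j^2$. Hence

$$\mathbf 1^\top Q\ge\frac1n(\mathbf 1^\top U)^2\ge\frac2n\sum_{s<t}\varepsilon_s\varepsilon_tr_sr_t .$$

Also, $z=Kz+r$ and $Kz=LHr$. It follows that

$$\begin{aligned}\sum_t\varepsilon_t\mathrm{Var}_t(z)&=\sum_t\varepsilon_t\big(z_t^2-(Kz)_t^2\big)-\mathbf 1^\top Q\\&\le\sum_t\varepsilon_tr_t^2+2L^2\sum_{s<t}\eta_t\Big(H_{ts}-\frac{\eta_s}n\Big)r_tr_s\\&\le(1+2L\Theta)\sum_t\varepsilon_tr_t^2 .\qquad\square\end{aligned}$$

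## APPENDIX C
## PROOF OF THEOREM 2

### A. TWO MATRIX BOUNDS

Let $A=\frac L2(H+H^\top)$ and $G=I+A$. Then $G$ is the symmetric part of $(I-K)^{-1}$.

*Lemma 3:* The matrix $G$ is positive definite, $\mathbf 1^\top G^{-1}\mathbf 1\le2M$, and $\operatorname{tr}(AG^{-1}A)\le2S$.

*Proof:* The matrix $K$ is nonnegative with row and column sums at most one, so its operator norm is at most one. Let $C=I-\frac12(K+K^\top)$. For $u=(I-K)p$,

$$u^\top Gu=p^\top Cp=\tfrac12\big(\|p\|^2-\|Kp\|^2+\|u\|^2\big)\ge\tfrac12\|u\|^2 .$$

Thus $G$ and $C$ are positive definite, and $G^{-1}=(I-K)C^{-1}(I-K)^\top$.

Let $\kappa'_s=1-\sum_tK_{ts}$, so that $\sum_s\kappa'_s=M$. The inequality $2p_sp_t\le p_s^2+p_t^2$ gives $p^\top Cp\ge\frac12\sum_s\kappa'_sp_s^2$. Therefore

$$\mathbf 1^\top G^{-1}\mathbf 1=\max_u\big(2\,\mathbf 1^\top u-u^\top Gu\big)\le\max_p\sum_s\kappa'_s\big(2p_s-\tfrac12p_s^2\big)\le2M .$$

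For the trace bound, let $b_j$ be an orthonormal eigenbasis of $C$. Put $\theta_j=b_j^\top Kb_j<1$ and $k_j=\|Kb_j\|\le1$. Then

$$\operatorname{tr}G^{-1}=\sum_j\frac{1-2\theta_j+k_j^2}{1-\theta_j}=\sum_j\Big(1-\theta_j+\frac{k_j^2-\theta_j^2}{1-\theta_j}\Big).$$

We have $\sum_j\theta_j=\operatorname{tr}K=0$ and

$$k_j^2-\theta_j^2\le k_j^2(1-\theta_j^2)\le2k_j^2(1-\theta_j).$$

Since $\sum_jk_j^2=S$, this gives $\operatorname{tr}G^{-1}\le T+2S$. Finally, $AG^{-1}A=G-2I+G^{-1}$ and $\operatorname{tr}G=T$. □

### B. THE LOSS BOUND

Translate the minimizer to zero and put $u=g/L$. Inner products between sequences are summed over $t$. Convexity and $(L/2)$-smoothness give $F(x_t)-F_{\inf}\le\langle g_t,x_t\rangle-\|g_t\|^2/L$. Hence

$$\frac1L\sum_t[F(x_t)-F_{\inf}]\le\langle u,\mathbf 1x_0-H\xi\rangle-\langle u,Gu\rangle .$$

The vector $u_t$ is determined before $\xi_s$ is drawn whenever $s>t$. Thus $\mathbb E\langle u,H^\top\xi\rangle=0$, and in expectation we may replace $H\xi$ by $2A\xi/L$.

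Now apply $\langle u,b\rangle-\langle u,Gu\rangle\le\frac14\langle b,G^{-1}b\rangle$ with $b=\mathbf 1x_0-2A\xi/L$. Orthogonality of the noise terms yields

$$\frac1L\sum_t\mathbb E[F(x_t)-F_{\inf}]\le\frac{R^2}4\mathbf 1^\top G^{-1}\mathbf 1+\frac{\sigma^2}{L^2}\operatorname{tr}(AG^{-1}A).$$

Lemma 3 completes the proof. □

## APPENDIX D
## PROOF OF THEOREM 3

### A. PARTS (a) AND (b)

Take $x_0=0$. The response matrix defined with $L/2$ in place of $L$ is

$$K'=K(2I-K)^{-1}=\sum_{j\ge1}2^{-j}K^j .$$

In particular, $K'\ge K/2$ entrywise. For $F(x)=Lx^2/4$, we have $g=-K'\xi$ and $F(x_t)=g_t^2/L$. This proves (a).

For (b), take $F(x)=\frac L4x_+^2+\frac L8x_-^2$, where $x_\pm=\max(\pm x,0)$. Equation (2), written with $L/2$, becomes

$$x_t=\omega_t-\tfrac12\sum_sK'_{ts}(x_s)_-,\qquad\omega=-\tfrac2LK'\xi .$$

Thus $x_s\le\omega_s$. The centered Gaussian variable $\omega_s$ has standard deviation at least $\sigma\rho_s/L$, so $\mathbb E(x_s)_-\ge\sigma\rho_s/(L\sqrt{2\pi})$. Consequently,

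$$\mathbb Ex_t\le-\frac\sigma{4L\sqrt{2\pi}}\sum_{1\le s<t}K_{ts}\rho_s .$$

The claim follows from $F(x)\ge Lx^2/8$ and Jensen's inequality. □

### B. PART (c)

Take $d=1$, $x_0=0$, and $F'(x)=\min\{1,L(x-a)_+\}$ with $a\ge0$. Then $\Delta=g_0=0$. The attainable pairs $(y,g)=(x-F'(x)/L,F'(x))$ are those with $g=0$ for $y<a$, $g\in[0,1]$ for $y=a$, and $g=1$ for $y>a$.

Any sequence of such pairs is produced by some $\nu$. By (10), inequality (6) then reads

$$\sum_tw_t\big(2g_tr_t+Lr_t^2\big)\ge0,\qquad r=(I-K)y .$$

Make each of the following choices, divide by $\delta$, and let $\delta\downarrow0$.

1) The choice $a=0$, $y=-\delta\mathbf e_s$, $g=\mathbf e_t$, with $s\ne t$, gives $K_{ts}\ge0$.
2) The choice $a=\delta$, $y=\delta\mathbf 1$, $g=\mathbf e_t$ gives $\kappa_t\ge0$.
3) The choice $a=0$, $y=\delta\mathbf e_s$, $g=\mathbf 1$ gives $\sum_tw_tK_{ts}\le w_s$. □

### C. PART (d)

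Put $\gamma=\eta\mu/5$. In each round, both registers take one gradient step, and then each moves a fraction $\gamma$ toward the other.

For steps that are $j\ge0$ rounds apart, $|H_{ts}/\eta-1/2|=(1-2\gamma)^j/2$. The row and column sums of these numbers over $s<t$ are at most $1/(2\gamma)$. Hence $\mu\Theta\le\mu\eta/(2\gamma)=5/2$.

Let $F$ be even, with $F'(a)=-\mu a$ on $[0,1]$ and $F'(a)=-\mu+L(a-1)$ for $a\ge1$. Start at zero, with $\xi_1=-1/\eta$, $\xi_2=1/\eta$, and no further noise. After the first round, the registers are $\pm a$ with $a=1-2\gamma$. Each later round applies

$$a\mapsto(1-2\gamma)\big(a-\eta F'(a)\big).$$

This map is continuous and nondecreasing. It exceeds $a$ on $(0,1]$ and is below $a$ for large $a$. The iterates therefore converge to a positive fixed point, where $\eta F'(a)=-2\gamma a/(1-2\gamma)\ne0$.

The left side of (6) thus grows linearly in $T$. The right side stays bounded, because $M$ and the column sums of $K$ are bounded. □

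## APPENDIX E
## PROOF OF THEOREM 4

### A. PART (a)

By Corollary 1, it suffices to prove, for each $s\ge1$,

$$\sum_tK_{ts}^2\le\varepsilon\Big(\frac8D+\frac{2\varepsilon}\alpha+80\sqrt{\alpha\varepsilon}\Big).\tag{13}$$

We balance conserved mass against dissipation, in the spirit of Nash's method [21].

Immediately after step $s$, place unit mass on replica $i_s$ and zero mass elsewhere. Evolve this vector by the matrices $A_t$. Let $a_t$ and $m_t$ be the masses at the active replica and at the master before step $t$. That step replaces them by

$$(1-\alpha-\varepsilon)a_t+\alpha m_t\qquad\text{and}\qquad m_{t+1}=(1-\alpha)m_t+\alpha a_t .\tag{14}$$

By (12), $K_{ts}=\varepsilon a_t$. Set $a_t=m_t=0$ for $t\le s$. Extend the schedule beyond $T$ using fresh replicas of mass zero.

*Mass bounds.* Step $t$ removes mass $\varepsilon a_t$, so $\sum_ta_t\le1/\varepsilon$. In any window $I$ of $D$ steps, the $a_t$ are masses held by distinct replicas at one common time. Hence $\sum_{t\in I}a_t\le1$. The sequence $m$ is the convolution of $a$ with a probability distribution, so

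$$\sum_tm_t\le1/\varepsilon,\qquad\sum_{t\in I}m_t\le1 .\tag{15}$$

*Dissipation bounds.* Let $\psi$ be twice differentiable, convex and nondecreasing on $[0,1]$, with $\psi(0)=0$. The sum of $\psi$ over the registers starts at $\psi(1)$ and remains nonnegative. Step $t$ lowers it by at least

$$\alpha(1-\alpha)(a_t-m_t)^2\min\psi'',$$

where the minimum is taken between $a_t$ and $m_t$.

Put $\lambda=4/D+20\sqrt{\alpha\varepsilon}$. First choose $\psi(p)=p^2$. Then choose $\psi(p)=p/\lambda-\log(1+p/\lambda)$, and keep only the steps with $a_t<m_t$. Since $\alpha\le1/2$, these two choices give

$$\sum_t(a_t-m_t)^2\le\frac1\alpha,\qquad\sum_th_t^2\le\frac{2\alpha}\lambda,\qquad h_t:=\frac{(m_t-m_{t+1})_+}{m_t+\lambda}.\tag{16}$$

*Summing over windows.* Partition time into windows of length $D$. By (15), the windows on which $m_t\le\lambda$ throughout contribute at most $\lambda/\varepsilon$ to $\sum_tm_t^2$.

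Consider any other window, with maximum $P>\lambda$ attained at time $t^*$. It contributes at most $P$. Let $\ell\ge1$ be the least integer such that $m_{t^*+\ell}\le P/2$. By (15), $\min(\ell,D)P/2<1$. Since $DP>4$, this implies $\ell<2/P<D/2$.

During these $\ell$ steps, $\log(m_t+\lambda)$ falls by at least $\log(4/3)$. It falls by at most $2h_t$ in step $t$, because $m_{t+1}\ge m_t/2$. Thus the $h_t$ sum to at least $1/7$ over these steps. By Cauchy–Schwarz, their squares sum to at least $1/(49\ell)>P/98$.

Each step is used in this way by at most two windows. By (16), the maxima of all these windows sum to at most $392\alpha/\lambda$. Therefore

$$\sum_tm_t^2\le\frac\lambda\varepsilon+\frac{392\alpha}\lambda\le\frac4{D\varepsilon}+40\sqrt{\frac\alpha\varepsilon}.$$

Together with $\sum_ta_t^2\le2/\alpha+2\sum_tm_t^2$, this proves (13). □

### B. PART (b)

Let $n=N+1$ and $C=1+\alpha B+B/n$. We show that $\Theta\le5\eta C^2/\alpha$. The hypotheses then give $\mu/L+2\mu\Theta\le1$, so Corollary 1 and (13) apply.

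Fix $r\in\mathbb R^T$ with $\|r\|=1$. Start with scalar registers equal to zero. At step $t$, perform the exchange and then add $r_t$ to the active replica. Let $u_t$, $m_t$ and $\bar u_t$ be the active replica, the master and the mean of all registers before that step. Put $\delta_t=u_t-m_t$. The left side of (5) equals $\eta^2Y$, where $Y=\sum_tr_t(u_t-\bar u_t)$.

Consider the sum of squared deviations of the registers from their mean. An exchange lowers it by at least $\alpha\delta_t^2$. The addition raises it by at most $2r_t(u_t-\alpha\delta_t-\bar u_t)+r_t^2$. It starts at zero and remains nonnegative, so

$$\alpha\|\delta\|^2\le2Y+2\alpha\|\delta\|+1 .$$

Using $2\alpha\|\delta\|\le\frac\alpha2\|\delta\|^2+1$, we obtain $\alpha\|\delta\|^2\le4(Y+1)$.

If a replica was last active at time $s<t$, then $s\ge t-B$, and $m_t$ minus its current value is

$$\alpha\sum_{j=s}^{t-1}\delta_j-(1-\alpha)\delta_s-r_s .$$

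If it has not yet been active, then $t\le B$ and this difference is $\alpha\sum_{j<t}\delta_j$. Distinct replicas have distinct last activation times. Averaging over the registers gives

$$|m_t-\bar u_t|\le\sum_{j=t-B}^{t-1}\Big[\Big(\alpha+\frac1n\Big)|\delta_j|+\frac{|r_j|}n\Big],$$

where terms with $j\le0$ are zero. Young's convolution inequality now yields $\|u-\bar u\|\le C\|\delta\|+B/n$. Hence

$$Y+1\le2C\sqrt{\frac{Y+1}\alpha}+C\le\frac{Y+1}2+\frac{2C^2}\alpha+C .$$

It follows that $Y\le4C^2/\alpha+2C\le5C^2/\alpha$. □

### C. PART (c)

For round-robin, $K_{ts}=k_{t-s}$ for a sequence $k$, and $S/T\to\sum_jk_j^2$. Equation (14) gives the generating function

$$\sum_jk_jq^j=\frac{\varepsilon q^N}{1-q^Nb(q)},\qquad b(q)=1-\alpha-\varepsilon+\frac{\alpha^2q}{1-(1-\alpha)q}.$$

Thus $k$ is the distribution of $U=ZN+J_1+\cdots+J_{Z-1}$, where all the variables are independent. Here $Z\ge1$ is geometric with mean $1/\varepsilon$, and each $J_i$ has generating function $b/(1-\varepsilon)$. In particular,

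$$\mathbb EJ_i=\frac1{1-\varepsilon},\qquad\mathbb EJ_i^2\le\frac4\alpha,\qquad\mathbb EU=\frac{N+1}\varepsilon .$$

For any finite set $E$, Cauchy–Schwarz gives $\sum_jk_j^2\ge\Pr(U\in E)^2/|E|$. We obtain three lower bounds.

1) Let $E$ consist of the positive integers up to $2\,\mathbb EU$. Markov's inequality gives $\sum_jk_j^2\ge\varepsilon/(8(N+1))$.
2) We have $k_{jN}\ge\varepsilon(1-\alpha-\varepsilon)^{j-1}$. Hence $\sum_jk_j^2\ge\varepsilon^2/(2(\alpha+\varepsilon))\ge\varepsilon^2/(4\alpha)$.
3) Let $E$ consist of the integers within $4/\sqrt{\alpha\varepsilon}$ of $\mathbb E[U\mid Z=j]$ for some $j\le2/\varepsilon$. Markov's and Chebyshev's inequalities give $\Pr(U\in E)\ge1/4$. Since $|E|\le18/(\varepsilon\sqrt{\alpha\varepsilon})$, we get $\sum_jk_j^2\ge\varepsilon\sqrt{\alpha\varepsilon}/288$.

Together these prove the first assertion.

For the second, take $F'(x)=\min\{1,Lx_+\}$, no noise, and $x_0=1/L+\eta\lceil T/N\rceil$. Within a cycle, the master only mixes values held at the start of that cycle. The smallest register therefore falls by at most $\eta$ per cycle, so every $g_t$ equals one. For $T\ge N/\varepsilon$,

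$$\Delta=\frac1{2L}+\eta\Big\lceil\frac TN\Big\rceil\le\frac{3\eta T}N ,$$

which proves the claim. □

## REFERENCES

[1] D. Narayanan et al., "PipeDream: Generalized pipeline parallelism for DNN training," in *Proc. ACM SOSP*, 2019.

[2] B. Jang, I.-C. Yoo, and D. Yook, "Pipeline parallelism with elastic averaging," *IEEE Access*, vol. 12, 2024, doi: 10.1109/ACCESS.2024.3350193.

[3] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," in *Proc. NeurIPS*, 2015.

[4] J. Wang and G. Joshi, "Cooperative SGD: A unified framework for the design and analysis of local-update SGD algorithms," *J. Mach. Learn. Res.*, vol. 22, 2021.

[5] A. Koloskova, N. Loizou, S. Boreiri, M. Jaggi, and S. U. Stich, "A unified theory of decentralized SGD with changing topology and local updates," in *Proc. ICML*, 2020.

[6] M. Even, A. Koloskova, and L. Massoulié, "Asynchronous SGD on graphs: A unified framework for asynchronous decentralized and federated optimization," in *Proc. AISTATS*, 2024.

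[7] K. Mishchenko, F. Bach, M. Even, and B. Woodworth, "Asynchronous SGD beats minibatch SGD under arbitrary delays," in *Proc. NeurIPS*, 2022.

[8] A. Koloskova, S. U. Stich, and M. Jaggi, "Sharper convergence guarantees for asynchronous SGD for distributed and federated learning," in *Proc. NeurIPS*, 2022.

[9] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: Better rates for SGD with delayed gradients and compressed updates," *J. Mach. Learn. Res.*, vol. 21, 2020.

[10] I. Ilin and P. Richtárik, "Demystifying pipeline parallelism: First theory for PipeDream," 2026, *arXiv:2606.03498*.

[11] G. Neglia, C. Xu, D. Towsley, and G. Calbi, "Decentralized gradient methods: Does topology matter?" in *Proc. AISTATS*, 2020.

[12] T. Vogels, H. Hendrikx, and M. Jaggi, "Beyond spectral gap: The role of the topology in decentralized learning," in *Proc. NeurIPS*, 2022; extended version, *arXiv:2301.02151*.

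[13] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[14] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[15] J. C. Willems and R. W. Brockett, "Some new rearrangement inequalities having application in stability analysis," *IEEE Trans. Autom. Control*, vol. 13, 1968.

[16] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," *SIAM J. Optim.*, vol. 26, 2016.

[17] A. Koloskova, R. McKenna, Z. Charles, K. Rush, and B. McMahan, "Gradient descent with linearly correlated noise: Theory and applications to differential privacy," in *Proc. NeurIPS*, 2023.

[18] M. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," in *Proc. AISTATS*, 2022.

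[19] S. Zhang, "Distributed stochastic optimization for deep learning," Ph.D. dissertation, New York Univ., 2016, *arXiv:1605.02216*.

[20] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Boston, MA, USA: Kluwer, 2004.

[21] J. Nash, "Continuity of solutions of parabolic and elliptic equations," *Amer. J. Math.*, vol. 80, 1958.
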